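# When demiclosedness can be removed from a viscosity proximal point algorithm for minimization, variational inequality and fixed point problems in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow's viscosity proximal point algorithm approximates a common solution of a convex minimization problem, a variational inequality with an inverse strongly monotone operator, and a fixed point problem for a convergent sequence of quasi-nonexpansive mappings. Its convergence theorem assumes that $I-T$ is demiclosed at zero, where $T$ is the limit mapping. We determine exactly when the first two problems make this assumption unnecessary. Let $S$ be their common solution set. The assumption can be deleted if and only if $S$ is a singleton. It can be replaced by continuity of $T$ if and only if $S$ is a singleton or every bounded sequence of approximate solutions of the two problems has a norm convergent subsequence. In every other case, for any given admissible parameters, contraction and starting point, we construct a quasi-nonexpansive mapping $T$ whose unique fixed point lies in $S$, such that $I-T$ has an arbitrarily small Lipschitz constant and the iterates converge weakly to a point not fixed by $T$. Applications to least squares and $\ell_1$-regularization are given.

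*Keywords:* Proximal point algorithm, Viscosity approximation, Quasi-nonexpansive mappings, Demiclosedness, Well-posedness.
*2020 MSC:* 47J25, 47H09, 49K40.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $g:K\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The operator $A:K\to H$ is *$\nu$-inverse strongly monotone* for some $\nu>0$:
$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\qquad x,y\in K.$$
We write $VI(A,K)$ for the set of $u\in K$ with $\langle Au,v-u\rangle\ge0$ for all $v\in K$, and we assume that
$$S:=\operatorname{argmin}_K g\cap VI(A,K)\ne\emptyset .$$

A mapping $T:K\to K$ with $Fix(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in K$ and $p\in Fix(T)$. One calls $I-T$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$. This property is automatic when $T$ is nonexpansive.

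Put
$$J_\lambda x=\operatorname{argmin}_{u\in K}\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big],\qquad Q_\theta=P_K(I-\theta A),$$
and let $f:K\to K$ be a contraction with coefficient $b<1$. Sow [16] combined the proximal point algorithm with Moudafi's viscosity method [13] in the scheme
$$\begin{cases}x_0\in K,\quad u_n=J_{\lambda_n}x_n,\quad z_n=Q_{\theta_n}u_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_ny_n.\end{cases}\tag{1.1}$$
We call the parameters *admissible* if $\alpha_n,\beta_n\in[0,1]$ and
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\liminf\beta_n(1-\beta_n)>0,\quad\inf\lambda_n>0,\quad0<\inf\theta_n\le\sup\theta_n<2\nu .$$

**Theorem 1.1 (Sow [16]).** *Let the parameters be admissible with $\sup\theta_n<1$. Let $T_n:K\to K$ be quasi-nonexpansive with $\Gamma:=S\cap\bigcap_nFix(T_n)\neq\emptyset$. Suppose that*

*(a) $\sum_n\sup_{x\in B}\|T_{n+1}x-T_nx\|<\infty$ for bounded $B\subset K$, and $T=\lim T_n$ satisfies $Fix(T)=\bigcap_nFix(T_n)$;*

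*(b) $I-T$ is demiclosed at zero.*

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

Condition (a) comes from Aoyama, Kimura, Takahashi and Toyoda [1]. Condition (b), or its analogue for sequences, is the standard hypothesis in Halpern and viscosity theorems for quasi-nonexpansive mappings; see Maingé [12], Wongchan and Saejung [17], Aoyama and Kohsaka [2], and Khatibzadeh and Mohebbi [9]. It is retained in the recent work [19] on sharp parameter thresholds.

It is classical that compactness assumptions on $T$ can take its place; see Petryshyn and Williamson [14]. Shrinking projection methods need only closedness of $T$ [15], but they project onto an ever growing intersection of half-spaces.

Scheme (1.1) offers another possibility. Its iterates also pass through $J_{\lambda_n}$ and $Q_{\theta_n}$, so the minimization problem and the variational inequality might supply what $T$ lacks. This raises two questions.

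**Q1:** For which $(K,g,A)$ can (b) be deleted?

**Q2:** For which $(K,g,A)$ can (b) be replaced by continuity of $T$, or at least by a Lipschitz constant close to $1$?

Theorem 3.1 answers both. The answer to Q1 is that $S$ must be a singleton. The answer to both forms of Q2 is that $S$ must be a singleton or the compactness condition (C) of Definition 2.3 must hold. Neither answer depends on $f$, $x_0$ or the admissible parameters. To our knowledge, no such characterization was known.

The main work is the necessity in Q2. The counterexample has to be built inside an arbitrary given problem, where $S$ may be a line and $\lambda_n$ may grow arbitrarily fast. We use two earlier ideas. The first is to push points along a closed ray in a noncompact convex set, as Klee [10] and Lin and Sternfeld [11] did to obtain mappings without fixed points. The second is slow motion through infinitely many dimensions, as in the examples of Genel and Lindenstrauss [7] and Güler [8]; see also Bauschke and Tung [4]. In those examples the weak limit is a solution and there is no viscosity term. In ours, the viscosity term itself keeps the iterates away from the solution.

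## 2. Preliminaries

The facts in the first lemma are standard; see [3].

**Lemma 2.1.** *The fixed point set of a quasi-nonexpansive self-mapping of $K$ is closed and convex. If $N:K\to K$ is nonexpansive, then $I-N$ is demiclosed at zero. For $\lambda>0$ and $0<\theta<2\nu$, the mappings $J_\lambda,Q_\theta:K\to K$ are nonexpansive, with fixed point sets $\operatorname{argmin}_Kg$ and $VI(A,K)$. For $x\in K$ and $p\in S$,*
$$\|J_\lambda x-p\|^2\le\|x-p\|^2-\|x-J_\lambda x\|^2,\qquad\|Q_\theta x-p\|^2\le\|x-p\|^2-\Big(1-\frac\theta{2\nu}\Big)\|x-Q_\theta x\|^2 .$$

**Lemma 2.2.** *Fix $x\in K$, and let $r_s=x-J_sx$ for all $s>0$, or $r_s=x-Q_sx$ for all $s>0$. Then $(s/t)\|r_t\|\le\|r_s\|\le\|r_t\|$ for $0<s<t$.*

**Proof.** We have $r_s/s-a\in B(x-r_s)$, where either $B=\partial g$ (with $g=+\infty$ off $K$) and $a=0$, or $B$ is the normal cone operator of $K$ and $a=Ax$. Monotonicity and the Cauchy–Schwarz inequality give $(\|r_s\|/s-\|r_t\|/t)(\|r_t\|-\|r_s\|)\ge0$. □

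**Definition 2.3.** Put $R(x)=\|x-J_1x\|+\|x-Q_\nu x\|$. An *approximate solution sequence* is a bounded sequence $\{w_k\}\subset K$ with $R(w_k)\to0$. We say that *condition* (C) holds if every approximate solution sequence has a norm convergent subsequence.

By Lemma 2.2, other fixed step sizes in $R$ give the same notion. By Lemma 2.1, the weak cluster points of an approximate solution sequence lie in $S$.

**Lemma 2.4.** *Let $N:K\to K$ be nonexpansive. Let $w$ be a convex combination of finitely many points $w_i\in K$ with $\|Nw_i-w_i\|\le\delta$ and $\|w_i-w_j\|\le d$. Then $\|Nw-w\|^2\le\delta(\delta+2d)$.*

**Proof.** If $w=\sum c_iw_i$, then $\|Nw-w\|^2=\sum c_i(\|Nw-w_i\|^2-\|w-w_i\|^2)$. Moreover $\|Nw-w_i\|\le\|w-w_i\|+\delta$. □

**Lemma 2.5 (cf. Xu [18]).** *Suppose that $a_{n+1}\le(1-\gamma_n)a_n+\gamma_ns_n$ for large $n$, where $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. Then $\limsup a_n\le\limsup s_n$.*

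The next lemma is a special case of the theory of sets of positive reach [6].

**Lemma 2.6.** *Let $L\ge1$, and let $e:[0,\infty)\to H$ be a $C^1$ curve such that $e$ and $e'$ are $L$-Lipschitz and*
$$\min\{|t-s|,1\}\le L\|e(t)-e(s)\|,\qquad s,t\ge0.\tag{2.1}$$
*Put $E=e([0,\infty))$, $\sigma_0=1/(4L^3)$ and $U=\{x\in H:\operatorname{dist}(x,E)\le\sigma_0\}$. Then each $x\in U$ has a unique nearest point $e(\tau(x))$ in $E$. If $x,y\in U$ and $\|x-y\|<1/(2L)$, then $|\tau(x)-\tau(y)|\le2L\|x-y\|$.*

**Proof.** The late terms of a minimizing sequence in $E$ are within $3\sigma_0<1/L$ of each other. By (2.1) their parameters are bounded, so a nearest point $e(t)$ exists. It satisfies $(s-t)\langle x-e(t),e'(t)\rangle\le0$ for all $s\ge0$.

Hence $\langle x-e(t),e(s)-e(t)\rangle$ is at most $\sigma_0L|s-t|^2/2$. It is also at most $\sigma_0\|e(s)-e(t)\|$. Use the first bound if $|s-t|\le1$ and the second otherwise. By (2.1),
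$$\langle x-e(t),e(s)-e(t)\rangle\le\tfrac14\|e(s)-e(t)\|^2 .$$
If $e(s)$ is nearest to $y\in U$, adding the symmetric inequality gives $\|e(s)-e(t)\|\le2\|x-y\|$. Both assertions now follow from (2.1). □

**Lemma 2.7.** *There is a $C^1$ curve $\varphi=(\varphi_k)_{k\ge0}:[0,\infty)\to\ell_2$ with the following properties.*

*(i) $\varphi$ and $\varphi'$ are Lipschitz, and $\|\varphi(t)-\varphi(s)\|\ge c_0\min\{|t-s|,1\}$ for some $c_0>0$.*

*(ii) The coordinates of $\varphi(t)$ are nonnegative, at most three are nonzero, and their sum is at most $2$. Also $\varphi_k(t)=0$ for $t\ge k+2$.*

*(iii) $\varphi(0)=0$, and $\|\varphi(t)\|^2=9/8$ for $t\ge2$.*

**Proof.** Let $\psi(t)=\sin^2(\pi t/3)$ on $[0,3]$ and $\psi=0$ elsewhere. Put $\varphi_0(t)=t\max\{0,1-t\}^2$ and $\varphi_k(t)=\psi(t-k+1)$ for $k\ge1$. The Lipschitz properties are clear. Parts (ii) and (iii) follow from $\sum_{k\in\mathbb Z}\psi(t-k)=3/2$ and $\sum_{k\in\mathbb Z}\psi(t-k)^2=9/8$.

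For $t>0$, the last nonzero coordinate has index $k=\lceil t\rceil$, and $t-k+1$ lies in $(0,1]$, where $\psi'>0$. Also $\varphi_0'(0)=1$. Thus $\varphi$ is injective and $\varphi'$ never vanishes. Compactness gives the lower bound in (i) on $[0,5]$.

For $s,t\ge2$, adding $1$ to both arguments does not change $\|\varphi(t)-\varphi(s)\|$. This covers all pairs with $|t-s|\le2$. If $t\ge s+2$, the coordinate with index $\lfloor t\rfloor$ gives $\|\varphi(t)-\varphi(s)\|\ge3/4$. □

## 3. Strong convergence theorems and counterexamples

Fix $K,g,A$, the contraction $f$, the point $x_0\in K$ and admissible parameters. A sequence of quasi-nonexpansive mappings $T_n:K\to K$ is an *admissible family* if it converges uniformly on bounded sets to a mapping $T$ with $Fix(T)=\bigcap_nFix(T_n)$ and $\Gamma=S\cap Fix(T)\ne\emptyset$. Every family satisfying (a) with $\Gamma\neq\emptyset$ is admissible.

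We begin with the characterization.

**Theorem 3.1.** (A) *The sequence (1.1) converges strongly to a point of $\Gamma$ for every admissible family if and only if $S$ is a singleton.*

(B) *The following are equivalent.*

*(i) $S$ is a singleton or condition* (C) *holds.*

*(ii) For every admissible family with continuous limit, (1.1) converges strongly to a point of $\Gamma$.*

*(iii) There is $\varepsilon>0$ with the following property. Whenever $T:K\to K$ is quasi-nonexpansive, $S\cap Fix(T)\ne\emptyset$ and $I-T$ is $\varepsilon$-Lipschitz, the sequence (1.1) with $T_n=T$ has a weak cluster point in $Fix(T)$.*

This will follow from the next three theorems. The first contains Theorem 1.1. We prove it in full because the later estimates in [16] use $y_n$ in place of $T_ny_n$.

**Theorem 3.2.** *Let $\{T_n\}$ be an admissible family with limit $T$. Suppose that $S$ is a singleton, or that* (C) *holds and $T$ is continuous, or that $I-T$ is demiclosed at zero. Then $x_n$ converges strongly to the fixed point $x^*$ of $P_\Gamma f$.*

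**Proof.** Let $p\in\Gamma$. Since
$$\|x_{n+1}-p\|\le(1-(1-b)\alpha_n)\|x_n-p\|+\alpha_n\|f(p)-p\|,$$
the iterates are bounded. Put $a_n=\|x_n-p\|^2$, $F_n=\langle f(p)-p,x_n-p\rangle$ and
$$r_n=\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-T_nz_n\|^2 .$$
By Lemma 2.1 and the identity for the squared norm of a convex combination, there is $c_1>0$ such that $\|y_n-p\|^2\le a_n-2c_1r_n$ for large $n$. In particular $2c_1r_n\le a_n$. For large $n$ we also have $\alpha_n\le1/2$, so
$$\begin{aligned}a_{n+1}&\le\|\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(T_ny_n-p)\|^2+2\alpha_nF_{n+1}\\&\le(1-(1-b)\alpha_n)a_n-c_1r_n+2\alpha_nF_{n+1}.\end{aligned}\tag{3.1}$$

Suppose that $r_{n_k}\to0$ and $x_{n_k}\rightharpoonup w$. Lemma 2.2 gives $R(x_{n_k})\to0$, so $w\in S$. Also $x_{n_k}-z_{n_k}\to0$ and $z_{n_k}-Tz_{n_k}\to0$. Each of the three hypotheses now gives $w\in\Gamma$: in the first case $S=\Gamma$, in the second a subsequence of $\{z_{n_k}\}$ converges in norm, and in the third demiclosedness applies.

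Take $p=x^*$, so that $\langle f(p)-p,w-p\rangle\le0$ for all $w\in\Gamma$. For each $\delta>0$ there is $M$ such that $F_n\le\delta+Mr_n$ for large $n$. Otherwise, since $\{F_n\}$ is bounded, some weakly convergent subsequence would satisfy $r_{n_k}\to0$ and $F_{n_k}>\delta$, contrary to the preceding paragraph.

Put $\tilde a_n=a_n-c_1r_n$, so that $\tilde a_n\ge a_n/2$ for large $n$. Eventually $2M\alpha_n\le c_1$, and (3.1) gives
$$\tilde a_{n+1}\le(1-(1-b)\alpha_n)\tilde a_n+2\delta\alpha_n .$$
By Lemma 2.5, $\limsup a_n\le4\delta/(1-b)$. Since $\delta$ is arbitrary, $a_n\to0$. □

**Theorem 3.3.** *Suppose that* (C) *fails. Let $p,q\in S$ be distinct points with $\langle f(q)-q,q-p\rangle\ge0$, and let $\varepsilon>0$. Then there is a quasi-nonexpansive mapping $T:K\to K$ such that $Fix(T)=\{p\}$, $I-T$ is $\varepsilon$-Lipschitz, and the sequence (1.1) with $T_n=T$ satisfies*
$$R(x_n)+\|x_n-Tx_n\|\to0,\qquad x_n\rightharpoonup\bar q\in S\setminus\{p\},\qquad\|\bar q-q\|<\varepsilon .$$

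**Proof.** Translate so that $p=0$. We construct a curve of approximate solutions on a sphere about $0$, and a mapping that moves the iterates along it.

**Step 1. A family of curves.** Since (C) fails, there is an approximate solution sequence with $w_k\rightharpoonup w\in S$ and $\lim\|w_k-w\|>0$. For $0<s<1$,
$$\langle f(sq)-sq,q\rangle\ge\langle f(q)-q,q\rangle+(1-b)(1-s)\|q\|^2>0.\tag{3.2}$$
Choose $s_0\in(0,1)$ close to $1$, and then $a\in(0,1)$ small, so that
$$\omega=s_0((1-a)q+aw)\in S$$
satisfies $\|\omega-q\|<\varepsilon$ and $\langle f(\omega)-\omega,\omega\rangle>0$. It suffices to obtain weak limits arbitrarily close to $\omega$.

Multiplying the inner product and $g$ by the same positive constant changes neither (1.1) nor the Lipschitz constants of mappings. We may therefore assume that $\|\omega\|=1$. Choose $c\in(0,1]$ with $\langle f(\omega)-\omega,\omega\rangle>2c$, and define $\kappa>0$ by $1+2\kappa=s_0^{-1/2}$.

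For $0<a'\le a/2$, put $h_k=s_0a'(w_k-w)$ and $\ell=\lim\|h_k\|>0$. Since $h_k\rightharpoonup0$, we may pass to a subsequence with two properties:

- $\langle h_j,h_k\rangle\to0$ as $j,k\to\infty$ with $j\ne k$;
- the Gram matrix of $\omega,h_0/\ell,h_1/\ell,\dots$ differs entrywise from the identity by at most $1/14$.

For each strictly increasing index sequence $\mathbf i=(i_k)_{k\ge0}$, put
$$\gamma(t)=\omega+\sum_k\varphi_k(t)h_{i_k},\qquad e(t)=\frac{\gamma(t)}{\|\gamma(t)\|}.$$
We have $\|\gamma(t)-\omega\|\le4\ell$. Fix $a'$, as small as we wish, so that $4\ell\le\min\{1/2,1-\sqrt{s_0}\}$ and $\langle f(x)-x,x\rangle\ge2c$ for all $x\in K$ with $\|x-\omega\|\le8\ell$. Then $e$ is well defined, $e(0)=\omega$ and $\|e(t)-\omega\|\le8\ell$.

The point
$$\frac{\gamma(t)}{s_0}=(1-a)q+\Big(a-a'\sum_k\varphi_k(t)\Big)w+a'\sum_k\varphi_k(t)w_{i_k}$$
is a convex combination, and $(1+2\kappa)s_0\le\|\gamma(t)\|$. Consequently
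$$se(t)\in\operatorname{conv}\big(\{0,q,w\}\cup\{w_{i_k}:\varphi_k(t)\ne0\}\big)\subset K\qquad(0\le s\le1+2\kappa),\tag{3.3}$$
$$\langle f(e(t))-e(t),e(t)\rangle\ge2c.\tag{3.4}$$

These curves satisfy the hypotheses of Lemma 2.6 with one constant $L$ independent of $\mathbf i$. The upper bounds follow from Lemma 2.7 and $\|\gamma\|\ge1/2$. To check (2.1), put $\xi=1/\|\gamma(t)\|$ and $\xi'=1/\|\gamma(s)\|$, both in $[1/2,2]$. At most seven of the vectors $\omega,h_k$ occur in $e(t)-e(s)$, so the Gram bound gives
$$\|e(t)-e(s)\|^2\ge\tfrac12\big(|\xi-\xi'|^2+\ell^2\|\xi\varphi(t)-\xi'\varphi(s)\|^2\big).$$
Also $\xi\|\varphi(t)-\varphi(s)\|\le\|\xi\varphi(t)-\xi'\varphi(s)\|+2|\xi-\xi'|$. Lemma 2.7(i) now gives (2.1).

Finally, for each fixed $x\in H$,
$$\langle x,e(t)\rangle-\frac{\langle x,\omega\rangle}{\sqrt{1+\ell^2\|\varphi(t)\|^2}}\longrightarrow0.\tag{3.5}$$
This holds uniformly in $t$ as $i_0\to\infty$. It also holds for fixed $\mathbf i$ as $t\to\infty$, and so
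$$e(t)\rightharpoonup\bar q:=\frac{\omega}{\sqrt{1+9\ell^2/8}}\in S\setminus\{0\}.\tag{3.6}$$

**Step 2. The mappings.** Let $E,U,\sigma_0,\tau$ be as in Lemma 2.6. Since $\|e(t)\|=1$, the number $\tau(x)$ is the unique maximizer of $\langle x,e(\cdot)\rangle$. Put
$$\rho(x)=\sup_t\langle x,e(t)\rangle,\qquad\mu(x)=\min\{1,\max\{0,\rho(x)\}\},$$
$$\chi(x)=\min\{1,\max\{0,2-2\operatorname{dist}(x,E)/\sigma_0\}\}.$$
For $0<\eta<1$, let $v(t)=\eta\exp(-t)$ and define
$$Gx=\mu(x)\Big[\chi(x)\,e\big(\tau(x)+v(\tau(x))\big)+(1-\chi(x))(1-\eta)\omega\Big].$$
The first term in the bracket is taken to be zero outside $U$.

By (3.3), $G$ maps $K$ into $K$. Also $\|Gx\|\le\mu(x)\le\|x\|$. If $Gx=x\ne0$, the bracket has norm one, so $\chi(x)=1$. Then $x$ is a positive multiple of $e(\tau(x)+v(\tau(x)))$, which contradicts the definition of $\tau(x)$. Thus $Fix(G)=\{0\}$.

The mapping $x\mapsto e(\tau(x)+v(\tau(x)))$ is $4L^2$-Lipschitz on $U$. For pairs at distance less than $1/(2L)$ this follows from Lemma 2.6, and for other pairs from $\|e\|=1$. Since $\mu$ is $1$-Lipschitz and $\chi$ is $(2/\sigma_0)$-Lipschitz, $I-G$ has Lipschitz constant at most $2+4L^2+4/\sigma_0\le22L^3$. Put
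$$\zeta=\min\{1/2,\ \varepsilon/(22L^3)\},\qquad T=(1-\zeta)I+\zeta G .$$
Then $T$ is a quasi-nonexpansive self-mapping of $K$, $Fix(T)=\{0\}$, and $I-T$ is $\varepsilon$-Lipschitz. It remains to choose $\eta$ and $\mathbf i$.

**Step 3. One iteration near the curve.** Let $D(x)$ be the distance from $x$ to $\{se(t):0\le s\le1,\ t\ge0\}$. For $x\in U$,
$$D(x)=\|x-\mu(x)e(\tau(x))\|,\qquad\operatorname{dist}(x,E)\le D(x)+1-\mu(x).$$
Put $N_n=Q_{\theta_n}J_{\lambda_n}$ and $\delta_n=\eta2^{-n}$. When $x_n\in U$, write
$$t_n=\tau(x_n),\quad v_n=v(t_n),\quad D_n=D(x_n),\quad\Delta_n=1-\mu(x_n).$$

We claim that there are $\sigma\in(0,\sigma_0)$ and $C\ge1$, independent of $n$, $\eta$ and $\mathbf i$, with the following property. Suppose that $\eta$, $\alpha_n$ and $\operatorname{dist}(x_n,E)$ are at most $\sigma$, and that
$$\|N_n(se(t))-se(t)\|\le\delta_n\qquad(0\le s\le1+2\kappa)\tag{3.7}$$
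holds at $t=t_n$. Then $x_{n+1}\in U$ and
$$D_{n+1}\le(1-\zeta)D_n+C(\alpha_n+\delta_n+v_n^2),\tag{3.8}$$
$$t_{n+1}\ge t_n+\tfrac\zeta2v_n-C(D_n+\alpha_n+\delta_n+v_n^2),\tag{3.9}$$
$$\Delta_{n+1}\le\max\{0,\ \Delta_n-c\alpha_n+C(D_n^2+\delta_n+v_n^2)\}.\tag{3.10}$$

In proving this, implied constants depend only on $L,\kappa,c$ and $\|f(0)\|$. The mappings $N_n$ and $G$ are uniformly Lipschitz and move $e(t_n)$ by $O(\sigma)$. Hence $x_n,z_n,y_n,Ty_n,x_{n+1}$, and the comparison points used below, are within $O(\sigma)$ of $e(t_n)$. For small $\sigma$ they lie in the ball of radius $\sigma_0/2$ about $e(t_n)$. On this ball $\chi=1$, $\rho>0$, $\tau$ is $2L$-Lipschitz, and $v_n/2\le v(\tau(\cdot))\le2v_n$. We may also assume that $\rho(x_n)\le1+\kappa$.

*The step $z_n=N_nx_n$.* Taking $s=\mu(x_n)$ in (3.7) gives $\|z_n-\mu(x_n)e(t_n)\|\le D_n+\delta_n$. Therefore
$$D(z_n)\le D_n+\delta_n,\qquad\tau(z_n)\ge t_n-2L(D_n+\delta_n).$$
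Taking $s=1+2\kappa$ gives
$$s-\rho(z_n)\le\|z_n-se(t_n)\|\le\sqrt{(s-\rho(x_n))^2+D_n^2}+\delta_n\le s-\rho(x_n)+\frac{D_n^2}{2\kappa}+\delta_n .$$
Thus $\mu(z_n)\ge\mu(x_n)-D_n^2/(2\kappa)-\delta_n$.

*The two steps involving $T$.* Both have the form $x'=(1-s)x+sGx$. The first has $x=z_n$ and $s=(1-\beta_n)\zeta$, and the second has $x=y_n$ and $s=\zeta$. With $t=\tau(x)$ and $v=v(t)$,
$$x'=(1-s)\big(x-\mu(x)e(t)\big)+\mu(x)\big[(1-s)e(t)+se(t+v)\big].$$
Since $e'$ is $L$-Lipschitz, $\|x'-\mu(x)e(t+sv)\|\le(1-s)D(x)+Lv^2$. Therefore
$$D(x')\le(1-s)D(x)+Lv^2,\qquad\tau(x')\ge t+sv-2L(D(x)+Lv^2).$$
Moreover
$$\rho(x')\ge\langle x',e(t)\rangle\ge(1-s)\rho(x)+s\mu(x)(1-L^2v^2/2),$$
so $\mu(x')\ge\mu(x)-L^2v^2/2$.

*The viscosity step.* We have $\|x_{n+1}-Ty_n\|=O(\alpha_n)$, so $D$ and $\tau$ change by $O(\alpha_n)$. By (3.4), for small $\sigma$,
$$\rho(x_{n+1})\ge\rho(Ty_n)+\alpha_n\big\langle f(x_n)-Ty_n,\ e(\tau(Ty_n))\big\rangle\ge\rho(Ty_n)+c\alpha_n .$$
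Combining these estimates proves (3.8)–(3.10).

**Step 4. An orbit that comes close to $\omega$ follows the curve forever.** Put
$$C_1=C+\frac{C^2}\zeta,\quad C_2=\frac{3C}\zeta,\quad k_1=\frac c{4C},\quad k_2=\frac{32C}\zeta,\quad C_3=1+C_2+2k_2 .$$
Choose $\sigma_*>0$ so small that
$$(C_2+C_3+4C)\sigma_*\le\sigma,\quad CC_2\sigma_*\le\zeta k_1,\quad C_1\sigma_*\le\zeta/4,\quad4k_2C_1\sigma_*\le c/4.\tag{3.11}$$

The mapping $T^0=(1-\zeta)I+\zeta P_{[0,\omega]}$ is nonexpansive, and its fixed point set is the segment $[0,\omega]\subset S$. Also $P_{[0,\omega]}f(\omega)=\omega$. By Theorem 3.2, the sequence $\{x_n^0\}$ generated from $x_0$ with $T_n=T^0$ converges to $\omega$. Fix $n_0$ with
$$\|x^0_{n_0}-\omega\|<\sigma_*,\qquad\alpha_n\le\sigma_*\quad(n\ge n_0).$$
Neither $\sigma_*$ nor $n_0$ depends on $\eta$ or $\mathbf i$.

For $0<\eta\le\sigma_*$, define $W_{n_0}=2\eta$ and
$$W_{n+1}=\min\Big\{2\eta,\ W_n-\frac\zeta{16}W_n^2+4C_1\eta(\alpha_n+\delta_n)\Big\}.$$
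The function $W\mapsto W-\zeta W^2/16$ is increasing on $[0,2]$, and $\alpha_n+\delta_n\to0$. For any fixed level in $(0,2\eta)$, the sequence therefore eventually decreases by a fixed amount while above that level, and stays below it once there. Hence $W_n\to0$.

Call $\mathbf i$ *adapted to $\eta$* if (3.7) holds whenever $n\ge n_0$ and $v(t)\le W_n$. Adapted sequences exist with $i_0$ arbitrarily large. Indeed, $\varphi_k(t)\ne0$ implies $v(t)>\eta\exp(-k-2)$. Thus the point $w_{i_k}$ in (3.3) is relevant for only finitely many $n$, and this finite set does not depend on $\mathbf i$. For each fixed $n$, the mapping $N_n$ fixes $0,q,w$, and $\|N_nw_i-w_i\|\to0$ as $i\to\infty$ by Lemma 2.2. By Lemma 2.4, it suffices to choose each $i_k$ large enough.

Suppose now that $\mathbf i$ is adapted to $\eta$ and that
$$\|x_{n_0}-\omega\|\le\sigma_*.\tag{3.12}$$
Put
$$V_n=v_n\exp(CD_n/\zeta),\qquad Z_n=\Delta_n+k_1D_n+k_2V_n .$$
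We prove by induction that, for $n\ge n_0$,
$$x_n\in U,\quad D_n\le C_2\sigma_*,\quad V_n\le W_n,\quad Z_n\le C_3\sigma_*+2C\sum_{n_0\le j<n}\delta_j.\tag{3.13}$$
By (3.11), the bound on $D_n$ implies $v_n\le V_n\le2v_n\le2\eta$. Since $D_{n_0},\Delta_{n_0}\le\sigma_*$, (3.13) holds at $n_0$.

Assume (3.13) at $n$. Then $\operatorname{dist}(x_n,E)\le D_n+Z_n\le\sigma$ and $v(t_n)\le W_n$, so Step 3 applies. It gives $x_{n+1}\in U$, and (3.8) gives $D_{n+1}\le C_2\sigma_*$. From (3.8), (3.9) and (3.11),
$$\log\frac{V_{n+1}}{V_n}\le-\frac\zeta2v_n+C_1(\alpha_n+\delta_n+v_n^2)\le-\frac\zeta4v_n+C_1(\alpha_n+\delta_n).$$
Using $\exp(-s)\le1-s/2$ and $\exp(s)\le1+2s$ on $[0,1]$, we obtain
$$V_{n+1}\le V_n-\frac\zeta{16}V_n^2+4C_1\eta(\alpha_n+\delta_n).\tag{3.14}$$
Together with $V_{n+1}\le2\eta$, this gives $V_{n+1}\le W_{n+1}$. For $Z_{n+1}$ there are two cases.

*Case 1: $\Delta_{n+1}=0$.* Then $Z_{n+1}=k_1D_{n+1}+k_2V_{n+1}\le C_3\sigma_*$.

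*Case 2: $\Delta_{n+1}>0$.* By (3.8), (3.10) and (3.14),
$$\begin{aligned}Z_{n+1}-Z_n\le{}&(CD_n-\zeta k_1)D_n+(C+k_1C-2C)V_n^2\\&+(-c+k_1C+4k_2C_1\eta)\alpha_n+(C+k_1C+4k_2C_1\eta)\delta_n\\\le{}&-\tfrac c2\alpha_n+2C\delta_n .\end{aligned}$$

This completes the induction. Since $v_n\le W_n\to0$, we have $t_n\to\infty$, and (3.8) gives $D_n\to0$.

Case 1 occurs infinitely often, because $Z_n\ge0$, $\sum\alpha_n=\infty$ and $\sum\delta_n<\infty$. Along those indices $Z_{n+1}\to0$. Between them, $Z_n$ increases by at most a tail of $2C\sum\delta_n$. Hence $Z_n\to0$, and so
$$\|x_n-e(t_n)\|\to0 .$$
By (3.6), $x_n\rightharpoonup\bar q$. As $t\to\infty$, we have $\|Te(t)-e(t)\|\le Lv(t)\to0$, and $R(e(t))\to0$ by (3.3) and Lemma 2.4. Since $T$ and $R$ are Lipschitz, $R(x_n)+\|x_n-Tx_n\|\to0$.

**Step 5. Reaching the curve.** It remains to arrange (3.12). Let $\eta_j=\sigma_*/j$, and choose an index sequence adapted to $\eta_j$ with $i_0\ge j$. Mark the resulting objects with a superscript $j$. We show that $G^jx\to P_{[0,\omega]}x$ for each $x\in K$.

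By (3.5), $\mu^j(x)\to\min\{1,\max\{0,\langle x,\omega\rangle\}\}$. It suffices to show that the bracket in the definition of $G^jx$ tends to $\omega$. This is clear along indices with $x\notin U^j$.

Along an infinite set of indices with $x\in U^j$, we have
$$\langle x,e^j(\tau^j(x))\rangle\ge\max\{3/4,\ \langle x,\omega\rangle\}.$$
By (3.5), this forces $\langle x,\omega\rangle>0$ and $\varphi(\tau^j(x))\to0$. Hence $e^j(\tau^j(x))\to\omega$. Since $\eta_j\to0$, the bracket tends to $\omega$ here too.

Thus $T^j\to T^0$ pointwise, with a common Lipschitz constant. Induction over the first $n_0$ steps of (1.1) gives $x^j_{n_0}\to x^0_{n_0}$. For large $j$, (3.12) holds, and $T=T^j$ has all the required properties. □

If $T$ may be discontinuous, condition (C) gives no protection.

**Theorem 3.4.** *Let $q$ be the fixed point of $P_Sf$, and let $p\in S\setminus\{q\}$. There is a quasi-nonexpansive mapping $T:K\to K$ with $Fix(T)=\{p\}$ such that (1.1) with $T_n=T$ converges strongly to $(p+q)/2$.*

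**Proof.** Normalize so that $p=0$ and $\omega=q/2$ has norm one. By (3.2), $2c:=\langle f(\omega)-\omega,\omega\rangle>0$. Let $T^0=(I+P_{[0,\omega]})/2$. By Theorem 3.2, the iteration with $T_n=T^0$ converges to $\omega$ from any starting point and starting index. Put
$$m(x)=\langle x,\omega\rangle-1,\qquad d(x)=\|x-\langle x,\omega\rangle\omega\|,\qquad Y=m-2d^2 .$$

Consider one step of this iteration with $\|x_n-\omega\|\le\sigma$ and $\alpha_n\le\sigma$, where $\sigma\le1/2$. The nonexpansive mapping $Q_{\theta_n}J_{\lambda_n}$ fixes every point of $[0,2\omega]$. Comparing distances to $\langle x_n,\omega\rangle\omega$ and to $2\omega$, as in Step 3, gives
$$d(z_n)\le d(x_n),\qquad m(z_n)\ge m(x_n)-d(x_n)^2 .$$

The passage from $z_n$ to $T^0y_n$ multiplies $d$ by $(1+\beta_n)/4\in[1/4,1/2]$. It multiplies $m$ by the same factor if $m(z_n)>0$, and leaves $m$ unchanged otherwise. Hence $Y(T^0y_n)\ge\min\{Y(x_n),Y(x_n)/4\}$.

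The viscosity step increases $m$ by at least $(2c-O(\sigma))\alpha_n$, and $d^2$ by at most $O(\sigma)\alpha_n$. For a small fixed $\sigma$, therefore,
$$Y(x_{n+1})\ge\min\{Y(x_n),Y(x_n)/4\}+c\alpha_n.\tag{3.15}$$
Also, $Y(x_n)>0$ implies $m(z_n)>0$ and $m(y_n)>0$.

Let $\{x_n^0\}$ be the orbit of $x_0$ under this iteration. By (3.15) and $\sum\alpha_n=\infty$, there is $n_1$ such that $Y(x^0_{n_1})>0$, and $\|x_n^0-\omega\|\le\sigma/2$ and $\alpha_n\le\sigma$ for all $n\ge n_1$. For $0<\eta<1$, define
$$Tx=\begin{cases}T^0x,&m(x)>0,\\(1-\eta)T^0x,&m(x)\le0.\end{cases}$$
Then $T(K)\subset K$, $\|Tx\|\le\|x\|$ and $Fix(T)=\{0\}$.

Since $\|Tx-T^0x\|\le\eta\|x\|$, for small $\eta$ the orbit $\{x_n\}$ for $T$ satisfies $Y(x_{n_1})>0$ and $\|x_{n_1}-x^0_{n_1}\|\le\sigma/2$. Continue from $x_{n_1}$ using $T^0$. Each step is nonexpansive, so the continuation stays within $\sigma$ of $\omega$. By (3.15), $Y$ stays positive. Thus $T^0$ is evaluated only where it agrees with $T$. The continuation is therefore $\{x_n\}$ itself, and it converges to $\omega$. □

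**Proof of Theorem 3.1.** Theorem 3.2 gives the sufficiency in (A) and the implication (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

If $S$ is not a singleton, take $q=P_Sf(q)$ and $p\in S\setminus\{q\}$. Then $\langle f(q)-q,q-p\rangle\ge0$. Theorem 3.4 gives the necessity in (A). If (C) also fails, Theorem 3.3 shows that (iii) fails. □

For a constant contraction we can locate the possible weak limits.

**Corollary 3.5.** *Suppose that* (C) *fails and $f\equiv u\in K$. Fix $p\in S$ and $0<\varepsilon<1$. Consider all quasi-nonexpansive $T:K\to K$ such that $Fix(T)=\{p\}$, $I-T$ is $\varepsilon$-Lipschitz, and (1.1) with $T_n=T$ converges weakly. The norm closure of the set of resulting limits is*
$$\{q\in S:\langle u-q,q-p\rangle\ge0\},$$
*the intersection of $S$ with the closed ball of diameter $[p,u]$.*

**Proof.** The point $p$ is obtained with $T=(1-\varepsilon)I+\varepsilon p$. Theorem 3.3 approximates every other point of the displayed set.

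Conversely, let $x_n\rightharpoonup q$. By (3.1), $\liminf r_n=0$, so $q\in S$. Apply Lemma 2.5 to
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)^2\|x_n-p\|^2+2\alpha_n\langle u-p,x_{n+1}-p\rangle .$$
This gives $\|q-p\|^2\le\limsup\|x_n-p\|^2\le\langle u-p,q-p\rangle$. □

## 4. Application

We say that *continuity suffices* for $(K,g,A)$ if the equivalent statements of Theorem 3.1(B) hold. For minimization problems, condition (C) is a version for bounded sequences of generalized Tikhonov well-posedness [5].

**Lemma 4.1.** *If every bounded minimizing sequence of $g$ has a norm convergent subsequence, then* (C) *holds. The converse is true when $A=0$.*

**Proof.** For $p\in S$ and $x\in K$,
$$g(J_1x)-g(p)\le\langle x-J_1x,J_1x-p\rangle,\qquad\tfrac12\|x-J_1x\|^2\le g(x)-g(p).$$
The first inequality shows that $\{J_1w_k\}$ is minimizing whenever $\{w_k\}$ is an approximate solution sequence. If $A=0$, the second shows that every bounded minimizing sequence is an approximate solution sequence. □

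**Theorem 4.2.** *Under the standing assumptions, including $S\ne\emptyset$, the following hold.*

*(i) If $g=0$ and $A=0$, continuity suffices if and only if all closed bounded subsets of $K$ are compact.*

*(ii) Let $K=H$, $A=0$ and $g(x)=\frac12\|Bx-d\|^2$, where $B$ is a bounded linear operator into a Hilbert space. Continuity suffices if and only if $B$ is injective, or $B$ has closed range and finite-dimensional kernel.*

*(iii) Let $H=\ell_2$ and $g=h+\|\cdot\|_1$, where $h:K\to[0,+\infty]$ is convex and lower semicontinuous. Then continuity suffices, whatever $K$ and $A$ are.*

**Proof.** (i) Here $S=K$ and $R=0$.

(ii) For $p\in S$, we have $S=p+\ker B$ and $g(x)-g(p)=\frac12\|B(x-p)\|^2$. By Lemma 4.1, (C) says that every bounded sequence with $Bw_k\to0$ has a convergent subsequence. This holds exactly when $\ker B$ is finite-dimensional and $B$ is bounded below on $(\ker B)^\perp$. The latter property is equivalent to closedness of the range.

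(iii) A bounded minimizing sequence has a subsequence $w_k\rightharpoonup w$, and $w$ is a minimizer. Both summands of $g$ are weakly lower semicontinuous and $g(w_k)\to g(w)$, so $\|w_k\|_1\to\|w\|_1$. Together with coordinatewise convergence, this gives $\|w_k-w\|_2\le\|w_k-w\|_1\to0$. Now apply Lemma 4.1. □

**Example 4.3.** Let $K=H=\ell_2$ and $A=0$, and consider
$$g_1(x)=\sum_{k\ge2}x_k^2,\qquad g_2(x)=\sum_{k\ge2}\frac{x_k^2}{k^2}.$$
Both functions have the first coordinate axis as their set of minimizers. Continuity suffices for $g_1$. For $g_2$, every admissible choice of parameters fails for some $(1+\varepsilon)$-Lipschitz quasi-nonexpansive mapping with a fixed point on that axis, however fast $\lambda_n$ grows. Thus the answer to Q2 cannot be read from the solution set alone.

## 5. Conclusion

We have determined how far the demiclosedness hypothesis of Theorem 1.1 can be removed. For nonexpansive limit mappings it is automatic. For continuous limit mappings, and already for $(1+\varepsilon)$-Lipschitz ones, it can be omitted exactly when $S$ is a singleton or condition (C) holds. With no regularity assumption, it can be omitted exactly when $S$ is a singleton. The counterexamples concern the scheme (1.1), and the mappings constructed depend on its parameters, contraction and starting point.
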